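\documentclass{article}
\usepackage{fullpage,natbib,amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\hF}{\widehat{\mathcal{F}}}
\newcommand{\hpi}{\widehat{\pi}}
\newcommand{\bw}{\bar{w}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tmd}{\texttt{TMD}}

\title{KL-Tilted Density Ratios Make Offline RL with\\ General Function Approximation Minimax Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the sample complexity of offline reinforcement learning when the learner has a class $\cF$ of value functions for its candidate policies and a class $\cW$ containing the density ratio of one good policy.
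Previous bounds for this setting grow with the fourth power of the effective horizon $H$.
We show that $O(CH^3\log(|\cF||\cW|/\delta)/\eps^2)$ independent transitions suffice at every accuracy $\eps$, with no lower-order term.
The coefficient $C$ is at most the usual single-policy concentrability, and a matching lower bound holds for every distribution of the density ratio, up to a factor of two in its scale.
The factor $H$ is saved by applying one Kullback-Leibler-regularized step to the importance weights.
In contrast, every method that only combines the given weights with temporal-difference errors needs $\Omega(CH^4/\eps^2)$ transitions.
\end{abstract}

\section{Introduction}

In offline reinforcement learning (RL), the agent receives transitions of a Markov decision process (MDP) whose state-action pairs are drawn from a fixed distribution.
Its goal is a policy that is nearly as good as any policy covered by the data.
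An agent with a generative model can produce such data from a distribution of its choice.

In tabular MDPs with effective horizon $H$, the cost of an $\eps$-optimal policy scales as $H^3/\eps^2$.
\citet{kozuno2022} proved that mirror descent value iteration (MDVI), which uses Kullback-Leibler (KL) and entropy regularization, attains this rate for small $\eps$.
They expected the simplicity of regularized methods to carry the rate beyond the tabular case.
This has been done for linear MDPs, where the variance of the next-state value can be learned and used to weight a regression \citep{kitamura2023}.
A general class of value functions offers no model of that variance, and the usual guarantees are of order $H^4/\eps^2$ or worse.

We obtain the $H^3/\eps^2$ rate for arbitrary function classes under a standard pair of realizability assumptions \citep{jiang2020,zhu2023}.
One class approximates the value functions of the candidate policies.
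Another approximates the density ratio of the single policy we compete with.
No Bellman completeness, variance model or transition model is needed.
The method divides the importance weights by $1+\eta q$, where $q$ is the value function being tested.
This \emph{tilt} is a KL-regularized step of size $\eta$, and the opposite step, multiplication by $1+\eta q$, updates the policy.
Three conclusions follow.

First, general function approximation costs nothing in the horizon under these assumptions (Theorems~\ref{thm:class} and~\ref{thm:md}).
The bound holds at every accuracy and has no burn-in term.

Second, the right measure of coverage is neither the maximum nor the second moment of the density ratio.
Roughly, it is the size of the ratio on the worst-covered $1/H$ fraction of the policy's visits.
We prove a matching lower bound separately for each distribution of the ratio (Theorem~\ref{thm:lower}).

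Finally, the improvement cannot come from a sharper analysis of existing objectives.
All methods that only combine the given weights with temporal-difference (TD) errors, including variance-aware ones, lose a factor $H$ (Theorem~\ref{thm:barrier}).

\section{Related work}

Below, $X$ and $A$ are the numbers of states and actions, and $w_\pi$ is the ratio of the occupancy measure of a policy $\pi$ to the data distribution $\rho$.

\paragraph{Learning with a generative model}
The tabular minimax rate is $XAH^3/\eps^2$ up to logarithms \citep{azar2013}.
It is attained at all accuracies by model-based \citep{li2020} and model-free \citep{chen2026} methods.
The analysis of MDVI by \citet{kozuno2022} needs $\eps\le1/\sqrt H$, or $\eps\le 1/H$ for a stationary policy.
It concerns a limit in which both regularization coefficients vanish and only an averaging effect remains.
Our gain has a different origin, the curvature of a KL step of finite size.

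\paragraph{Offline RL with density ratios}
For tabular MDPs, \citet{rashidinejad2021} studied the coefficient $\|w_{\pi_*}\|_\infty$.
\citet{li2024} obtained the optimal rate $X\|w_{\pi_*}\|_\infty H^3/\eps^2$, in fact with a smaller clipped coefficient.
Classes of density ratios were used for policy evaluation by \citet{liu2018} and \citet{uehara2020}, and for policy optimization by \citet{jiang2020}, \citet{xie2020}, \citet{zhan2022} and \citet{ozdaglar2023}, under various assumptions.
The closest result to ours is by \citet{zhu2023}.
With a policy class $\Pi$, a class $\cQ$ containing its Q-functions, and a bounded class $\cW\ni w_\pi$, their leading term is
\[
H^4\,\E_\rho[w_\pi^2]\,\log(|\Pi||\cQ||\cW|/\delta)/\eps^2 .
\]
Theorem~\ref{thm:class} is never worse in order, and it is better by a factor $H$ when $\E_\rho[w_\pi^2]$ and $\|w_\pi\|_\infty$ are comparable.

\paragraph{Horizon dependence under other assumptions}
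Variance-aware offline bounds are known given completeness for second moments and uniform coverage \citep{di2024}, or given a realizable model class and trajectory data \citep{wang2025}.
For evaluating one policy, asymptotic efficiency is possible when both the ratio and the value function can be estimated fast enough \citep{kallus2022}.
A recent preprint \citep{horizon2026} closes horizon gaps under realizability, Bellman completeness and concentrability.
That setting is incomparable to ours.

\paragraph{Regularization and other borrowed ideas}
Discarding value functions that fail weighted Bellman tests and then acting pessimistically follows \citet{jiang2020} and \citet{zanette2022}.
Pairing a pessimistic critic with mirror descent follows \citet{xie2021}.
Our test is a betting test \citep{waudby2024}, a relative of the empirical likelihood used by \citet{dai2020}.
Our policy update is the Prod rule \citep{cesa2007}, and its analysis uses the telescoping of log-policies that underlies MDVI \citep{geist2019,vieillard2020}.
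The tilt rests on a quantitative form of the inequality $\E_\mu[Pz/z]\ge1$ for a stationary law $\mu$ and positive $z$ \citep{donsker1975}.
KL steps on occupancy measures appear in \citet{peters2010} and \citet{bas2021}.
Truncated weights and the associated lower bounds are familiar from contextual bandits \citep{wang2017}.

\section{Preliminaries}

An MDP consists of a finite state space $\X$, an action space $\A$ with $A\ge2$, a discount factor $\gamma\in[0,1)$, a transition matrix $P$, rewards in $[0,1]$ with mean $r(x,a)$, and a known initial distribution $\nu$.
The size of $\X$ does not enter our theorems.
Set $H=1/(1-\gamma)$.
Policies are stationary, and $(\pi q)(x)=\sum_a\pi(a|x)q(x,a)$.
The value functions satisfy $q^\pi=r+\gamma Pv^\pi$ and $v^\pi=\pi q^\pi$.
We write $\nu v=\sum_x\nu(x)v(x)$ and $J(\pi)=\nu v^\pi$.
Inequalities between functions are pointwise.

For a distribution $\mu$ on $\X\times\A$, the expectation $\E_\mu$ is over a transition $(x,a,R,y)$ with $(x,a)\sim\mu$, reward $R$ and next state $y$.
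The occupancy measure $\mu^\pi(x,a)=(1-\gamma)\sum_{k\ge0}\gamma^k\Prob^\pi(x_k=x,a_k=a)$ satisfies, for every $g:\X\to\mathbb R$,
\begin{equation}\label{eq:flow}
J(\pi)=H\,\E_{\mu^\pi}[R],\qquad \gamma\,\E_{\mu^\pi}[g(y)]=\E_{\mu^\pi}[g(x)]-\nu g/H .
\end{equation}

The data are $n$ independent transitions with $(x_i,a_i)\sim\rho$, where $\rho$ is unknown.
The density ratio is $w_\pi=\mu^\pi/\rho$, with $0/0=0$ and $c/0=\infty$ for $c>0$.
The learner has two finite classes.
The class $\cF$ consists of pairs $f=(q,v)$ with $q:\X\times\A\to[0,H]$ and $v:\X\to[0,H]$.
The class $\cW$ consists of functions $w:\X\times\A\to[0,\infty)$.

\section{Tilted Mirror Descent and Main Results}

Fix $\eps\in(0,H/8]$ and $\delta\in(0,1)$. (For larger $\eps$, every policy meets our guarantees.) Put
\[
b=\frac{\eps}{H},\qquad \eta=\frac{\eps}{H^2},\qquad \iota=\log\frac{2|\cF||\cW|}{\delta},\qquad \tau=\frac{n\eps^2}{H^3\iota},\qquad \phi(s)=\frac{\log(1+\eta s)}{\eta}.
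\]
A bar denotes truncation: $\bw=\min\{w,\tau/b\}$.
We use two KL-regularized steps with payoff $\phi(q)$.
The descent step on a weight $w$ and the ascent step on a policy $\pi$ are
\begin{align*}
\operatorname*{argmin}_{u\ge0}\Big\{u\,\phi(q)+\tfrac1\eta\big(u\log\tfrac uw-u+w\big)\Big\}&=\frac{w}{1+\eta q}=w\,\phi'(q),\\
\operatorname*{argmax}_{p\in\Delta(\A)}\Big\{\langle p,\phi(q)\rangle-\tfrac1\eta\KL(p\,\|\,\pi)\Big\}&\propto \pi\,e^{\eta\phi(q)}=\pi\,(1+\eta q).
\end{align*}
It is convenient to attach the tilt $\phi'(q)$ to the TD error.
For $f=(q,v)$, define
\[
t_f(x,a,R,y)=\eta\,\phi'\big(q(x,a)\big)\big(R+\gamma v(y)-b-q(x,a)\big),
\]
and keep the pairs that pass every weighted test:
\begin{equation}\label{eq:filter}
\hF=\Big\{f\in\cF:\ \sum_{i=1}^n\log\Big(1+\frac{\bw(x_i,a_i)\,t_f(x_i,a_i,R_i,y_i)}{8\tau}\Big)\le\iota\ \text{ for all }w\in\cW\Big\}.
\end{equation}
Since $|t_f|\le b$ (Lemma~\ref{lem:link}), the logarithms are well defined.
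The data are not used again.

Call $(q,v)$ \emph{compatible} with $\pi$ if $\pi q\le v+b$.
The pessimistic value of $\pi$ is
\[
L(\pi)=\min\{\nu v:\ (q,v)\in\hF\text{ is compatible with }\pi\},
\]
with $L(\pi)=-\infty$ if there is no such pair.
We either maximize $L$ over a policy class or improve the policy by KL steps, as in tilted mirror descent (\tmd, Algorithm~\ref{alg}).

\begin{algorithm}[t]
\KwIn{data, classes $\cF$ and $\cW$, accuracy $\eps$, confidence $\delta$.}
Form $\hF$ by \eqref{eq:filter}, let $\pi_1$ be uniform, and let $K=\lceil H^3\log(A)/\eps^2\rceil$\;
\For{$k=1,\dots,K$}{
Let $(q_k,v_k)$ attain the minimum in $L(\pi_k)$; if there is no such pair, return $\pi_k$\;
Let $\pi_{k+1}(a|x)\propto\pi_k(a|x)\exp\big(\eta\phi(q_k(x,a))\big)$\;
}
\Return{a policy among $\pi_1,\dots,\pi_K$ with the largest $L(\pi_k)$\;}
\caption{$\tmd(\eps,\delta)$}\label{alg}
\end{algorithm}

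\begin{remark}\label{rem:quad}
The proofs use $\phi$ only through Lemma~\ref{lem:link}, which we also prove for $\phi(s)=s-\eta s^2/2$.
All upper bounds therefore hold for this choice too, whose tilt is $1-\eta q$.
\end{remark}

\paragraph{Why Tilt the Weights?}
By \eqref{eq:flow}, the TD error of a pair $(q,\pi q)$ has mean $(J(\pi)-\nu v)/H$ under $\mu^\pi$.
A wrong pair can have TD errors of order $H$ that almost cancel, and detecting a mean of $\eps/H$ then takes $H^4/\eps^2$ samples.
The total-variance bound does not apply, since it is a property of true value functions.

The tilt breaks the cancellation.
Ignore rewards, discounting and the slack $b$, and consider a cycle of two states at which $q$ equals $0$ and $h$.
The TD errors $h$ and $-h$ sum to zero, but the tilted errors sum to $\eta^2h^2/(1+\eta h)$.
In general it is $\log(1+t_f)$ that telescopes, and $t_f$ exceeds it by about $t_f^2/2$.
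The evidence against a wrong pair thus grows in proportion to its variance.
A correct pair is unharmed, because the tilt depends only on $(x,a)$.

\paragraph{Which Coverage Coefficient?}
The extra evidence is linear in the weight, while the sampling variance is quadratic in it.
So weights below $\tau$ pay for their own noise, and only the excess over $\tau$ matters.
This leads to
\begin{equation}\label{eq:C}
C_\eps(\pi)=\inf\Big\{c>0:\ \E_{\mu^\pi}\Big[\min\Big\{\Big(\frac{w_\pi}{c}-1\Big)_+,\ \frac H\eps\Big\}\Big]\le\frac1H\Big\}.
\end{equation}
Clearly $C_\eps(\pi)\le\min\{\|w_\pi\|_\infty,\ H\,\E_{\mu^\pi}[w_\pi]\}$, and $\E_{\mu^\pi}[w_\pi]=\E_\rho[w_\pi^2]$ when $w_\pi$ is finite.
The coefficient depends only on the law $F$ of $w_\pi$ under $\mu^\pi$, so we also write $C_\eps(F)$.

\paragraph{Main Theoretical Results}
Call $(q,v)$ \emph{valid} if $r+\gamma Pv\le q+b$.
We say that $\cF$ \emph{evaluates} $\pi$ if it contains a valid pair that is compatible with $\pi$ and has $\nu v\le J(\pi)+\eps$.
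Any pair within $b/2$ of $(q^\pi,v^\pi)$ in sup norm has these properties.
In particular, if $q^\pi\in\cQ$ for all $\pi\in\Pi$, then $\cF=\{(q,\pi q):q\in\cQ,\pi\in\Pi\}$ evaluates all of $\Pi$.

We say that $\pi$ is \emph{covered} if
\begin{equation}\label{eq:covered}
n\ge\frac{C_\eps(\pi)H^3}{\eps^2}\log\frac{2|\cF||\cW|}{\delta}
\qquad\text{and}\qquad
\min_{w\in\cW}\E_\rho\big[(\sqrt{\bw}-\sqrt{\bw_\pi})^2\big]\le\frac{\eps^2}{H^3}.
\end{equation}
The second condition holds if $w_\pi\in\cW$.
The learner does not need to know $C_\eps(\pi)$.

\begin{theorem}\label{thm:class}
Suppose that $\cF$ evaluates every policy in a class $\Pi$, and let $\hpi$ maximize $L$ over $\Pi$.
With probability at least $1-\delta$, we have $J(\pi)-J(\hpi)\le31\eps$ for every covered $\pi\in\Pi$.
\end{theorem}

Mirror descent avoids the search over $\Pi$, and its comparator need not be evaluated by $\cF$.

\begin{theorem}\label{thm:md}
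With probability at least $1-\delta$, the following holds.
If $\cF$ evaluates the iterates $\pi_k$ of \tmd, then its output $\hpi$ satisfies $J(\pi)-J(\hpi)\le32\eps$ for every covered policy $\pi$.
\end{theorem}

If the greedy policies are covered too, as in \citet{xie2020}, then approximating the optimal Q-function $q^*$ is enough, and pessimism can be dropped.
To \emph{reflect} a problem, replace $R$ by $1-R$ and $(q,v)$ by $(H-q,H-v)$.

\begin{corollary}\label{cor:greedy}
Let $\cF=\{(q,\max_aq(\cdot,a)):q\in\cQ\}$, where some $q\in\cQ$ has $\|q-q^*\|_\infty\le b/2$.
With probability at least $1-2\delta$, some pair passes \eqref{eq:filter} in both the original and the reflected problem.
On the same event, if such a pair has a covered greedy policy $\pi_q$, then $J(\pi)-J(\pi_q)\le58\eps$ for every covered $\pi$.
\end{corollary}

The sample size in \eqref{eq:covered} is optimal up to constant factors in $n$ and $\eps$.
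Every density ratio has $\E_{\mu^\pi}[1/w_\pi]\le1$, so every possible law meets the hypothesis below after doubling.

\begin{theorem}\label{thm:lower}
Let $\gamma\ge1/2$, let $d\ge1$ be an integer, and let $F$ be a finitely supported law on $(0,\infty]$ with $\E_{w\sim F}[1/w]\le1/2$.
Suppose that $1\le n<d\,C_\eps(F)H^3/(3\eps^2)$.
Then there are $\rho$, $\Pi$, classes with $|\cF||\cW|\le8^d$, and a family of MDPs with the following properties.
In each MDP, $\cF$ contains $(q^\pi,v^\pi)$ for all $\pi\in\Pi$, and some optimal $\pi_*\in\Pi$ has a density ratio with law $F$ that agrees with a member of $\cW$ on the support of $\rho$.
For every algorithm, in one of the MDPs, $J(\pi_*)-J(\hpi)\ge\eps/64$ with probability at least $1/7$.
\end{theorem}

Call an algorithm \emph{untilted} if it sees each transition only through the \emph{view}
\[
R,\qquad \big(w(x,a)\big)_{w\in\cW},\qquad\big(R+\gamma v(y)-q(x,a),\ \ v(x)-q(x,a)\big)_{(q,v)\in\cF}.
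\]
It may process the views in any way.
The objectives of \citet{jiang2020} and \citet{zhu2023} and the average-error objective of \citet{xie2020} have this form.
So does any variant that adds empirical variances or nonlinear functions of the TD errors.

\begin{theorem}\label{thm:barrier}
Let $\gamma\ge1/2$, $C\ge3$ and $\eps\le H/96$.
There are two MDPs with common $\rho,\Pi,\cF,\cW$, where $|\cF|\le4$ and $|\cW|\le3$, such that the following holds.
In both MDPs, $\Pi$ contains an optimal policy $\pi_*$, and every $\pi\in\Pi$ has $(q^\pi,v^\pi)\in\cF$, $w_\pi\in\cW$ and $\|w_\pi\|_\infty\le C$.
If $n\le CH^4/(4000\eps^2)$, then for every untilted algorithm, in one of the MDPs, $J(\pi_*)-J(\hpi)\ge\eps/16$ with probability at least $1/7$.
\end{theorem}

\section{Proofs of the Main Results}

The symbols are collected in Appendix~\ref{app:notation}.

\paragraph{Notation.}
We abbreviate $t_f$ to $t$, and write
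\[
G(u,t)=ut-\frac{u^2t^2}{7\tau},\qquad \psi(w)=\min\Big\{\Big(\frac w\tau-1\Big)_+,\ \frac1b\Big\}.
\]
The parameters satisfy $\eta b=b^2/H=\eps^2/H^3=\tau\iota/n$.
The first condition in \eqref{eq:covered} says that $C_\eps(\pi)\le\tau$.
It implies $\E_{\mu^\pi}[\psi(w_\pi)]\le1/H$, because the expectation in \eqref{eq:C} is continuous and nonincreasing in $c$.

\subsection{Proof of Theorem~\ref{thm:class} (Near-optimality within a Policy Class)}

We begin with an error propagation bound, in which the squared error appears with a negative sign.
Its proof is in Appendix~\ref{app:prop}.

\begin{lemma}\label{lem:prop}
For every policy $\pi$ and every $(q,v)\in\cF$,
\[
J(\pi)-\nu v\le H\,\E_{\mu^\pi}\big[\phi(q(x,a))-\phi(v(x))\big]+\frac H\eta\,\E_{\mu^\pi}\Big[t-\frac{t^2}3\Big]+\frac52\eps .
\]
\end{lemma}

The next lemma moves from $\mu^\pi$ to the data distribution.
It spends one part of the negative square on the sampling variance and the rest on the error of the weight.
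It is proven in Appendix~\ref{app:change}.

\begin{lemma}\label{lem:change}
For every policy $\pi$, every $f\in\cF$ and every $w\in\cW$,
\[
\E_{\mu^\pi}\Big[t-\frac{t^2}3\Big]\le\E_\rho[G(\bw,t)]+\frac87b^2\,\E_{\mu^\pi}[\psi(w_\pi)]+9\,\E_\rho\big[(\sqrt{\bw}-\sqrt{\bw_\pi})^2\big].
\]
\end{lemma}

The filter keeps the valid pairs and controls the first term on the right, as shown in Appendix~\ref{app:events}.

\begin{lemma}\label{lem:events}
Let $\cE_1$ be the event that $\hF$ contains every valid pair of $\cF$.
Let $\cE_2$ be the event that $\E_\rho[G(\bw,t_f)]\le16\eta b$ for all $f\in\hF$ and $w\in\cW$.
Then $\Prob(\cE_1\cap\cE_2)\ge1-\delta$.
\end{lemma}

On $\cE_2$, take a covered $\pi$, a pair in $\hF$, and the weight from \eqref{eq:covered}.
The right side of Lemma~\ref{lem:change} is then at most $(16+\frac87+9)\eta b$.
Since $Hb=\eps$, Lemma~\ref{lem:prop} gives
\begin{equation}\label{eq:key}
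J(\pi)\le\nu v+H\,\E_{\mu^\pi}\big[\phi(q(x,a))-\phi(v(x))\big]+29\eps
\quad\text{for all covered }\pi\text{ and }(q,v)\in\hF .
\end{equation}
On $\cE_1$, the definition of $L$ gives
\begin{equation}\label{eq:pess}
-\infty<L(\pi')\le J(\pi')+\eps\quad\text{for every }\pi'\text{ that }\cF\text{ evaluates}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
Work on $\cE_1\cap\cE_2$.
Let $\pi\in\Pi$ be covered and let $(q,v)$ attain $L(\pi)$.
By Lemma~\ref{lem:link}(d) and compatibility, $\pi\phi(q)\le\phi(\pi q)\le\phi(v)+b$.
Hence \eqref{eq:key} and \eqref{eq:pess} yield
\[
J(\pi)\le L(\pi)+30\eps\le L(\hpi)+30\eps\le J(\hpi)+31\eps.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:greedy}]
The pair that approximates $q^*$ has $|r+\gamma Pv-q|\le b$, so it is valid in both problems.
Apply Lemma~\ref{lem:events} to both.
On the resulting event, this pair passes both filters.
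Let $(q,v)$ be any pair that does.
Since $q(x,a)\le v(x)$, \eqref{eq:key} gives $J(\pi)\le\nu v+29\eps$.
Under $\mu^{\pi_q}$ we have $q(x,a)=v(x)$, so the reflected \eqref{eq:key} gives $H-J(\pi_q)\le H-\nu v+29\eps$.
Add the two inequalities.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:md} (Near-optimality of Mirror Descent)}

\begin{proof}
Work on $\cE_1\cap\cE_2$.
By \eqref{eq:pess}, the algorithm does not stop early.
By Lemma~\ref{lem:link}(d) and compatibility, the normalizer of the policy update satisfies
\[
\pi_ke^{\eta\phi(q_k)}\le e^{\eta\phi(\pi_kq_k)}\le e^{\eta(\phi(v_k)+b)} .
\]
Therefore, at every $(x,a)$,
\[
\sum_{k=1}^K\big(\phi(q_k(x,a))-\phi(v_k(x))\big)\le\frac1\eta\log\frac{\pi_{K+1}(a|x)}{\pi_1(a|x)}+Kb\le\frac{\log A}\eta+Kb\le2Kb .
\]
Averaging \eqref{eq:key} over the pairs $(q_k,v_k)$ gives
$J(\pi)\le\frac1K\sum_kL(\pi_k)+31\eps\le L(\hpi)+31\eps$.
Now apply \eqref{eq:pess}.
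\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower} (Lower Bound for Each Law of the Ratio)}

The construction places one irreversible gamble per trajectory on the poorly covered states.

\begin{proof}
In this proof, $\E$ is over $w\sim F$.
Let $c=3nb^2/(dH)$, so that $c<C_\eps(F)$, and let $\Delta(w)=\frac12\min\{bw/c,1\}$.
By \eqref{eq:C}, $\E[\mathbf 1\{w>c\}\Delta]>b/(2H)$.
We can thus choose $\kappa\in(0,1)$ such that $g(w)=\kappa\mathbf 1\{w>c\}$ satisfies $\E[g\Delta]=b/(2H)$.
On $\{w>c\}$ we have $\Delta\ge b/2$ and $\Delta/w\le b/(2c)$, so
\begin{equation}\label{eq:lb}
\E[g]\le\frac1H,\qquad \E\Big[\frac{g\Delta^2}w\Big]\le\frac{b^2}{4cH}.
\end{equation}

\emph{The MDPs.}
They are indexed by $\theta\in\{\pm1\}^d$, and the actions are $\pm1$.
A state consists of an index $j\in\{1,\dots,d\}$, a label $w$ in the support of $F$, and a type: wait, gamble, good or bad.
The index is initially uniform and never changes.
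The label is drawn afresh from $F$ at every step.
At time $0$, and after each wait state, the new state is a gamble with probability $g(w)$ given its label $w$, and a wait state otherwise.
From a gamble with label $w$, action $a$ leads to type good with probability $(1+a\theta_j\Delta(w))/2$, and to type bad otherwise.
These two types are kept forever.
The reward is $1$ in good states and $0$ elsewhere.

\emph{The data and the classes.}
The policy $\pi_\theta$ that plays $\theta_j$ at index $j$ is optimal in MDP $\theta$.
Its state occupancy $\lambda$ does not depend on $\theta$, and the label has law $F$ under $\lambda$.
For a state $x$ with label $w$, set $\rho(x,a)=\lambda(x)/w$ for both actions.
This uses mass $2\E[1/w]\le1$, and the remainder goes to an extra isolated state.
The density ratio of $\pi_\theta$ equals the label $\mu^{\pi_\theta}$-almost surely, so it has law $F$.
Let $\Pi=\{\pi_\theta\}$.
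Let $\cW$ consist of these $2^d$ ratios, set to zero outside the support of $\rho$.
Let $\cF$ consist of the value pairs of all $\pi\in\Pi$ in all the MDPs, so that $|\cF|\le4^d$.

\emph{The loss.}
Under any policy, wait and gamble states have total occupancy $m=(1-\gamma)/(1-\gamma+\gamma\E[g])$, which lies in $[1/2,1]$ by \eqref{eq:lb}.
The gamble $(j,w)$ has occupancy $mF(w)g(w)/d$, and the wrong action there costs $\gamma H\Delta(w)$.
Let $e_j\in[0,1]$ be the probability that $\hpi$ plays $-\theta_j$ at the gambles of index $j$, averaged with weights proportional to $Fg\Delta$.
Then
\[
J(\pi_\theta)-J(\hpi)=\gamma mH^2\,\E[g\Delta]\cdot\frac1d\sum_je_j\ge\frac\eps8\cdot\frac1d\sum_je_j .
\]

\emph{The information.}
Flipping $\theta_j$ changes only the gambles of index $j$.
By \eqref{eq:logit} and \eqref{eq:lb}, the KL divergence between the two laws of the data is at most
\[
n\cdot\frac{2m}d\,\E\Big[\frac gw\,\Delta\log\frac{1+\Delta}{1-\Delta}\Big]\le\frac{6n}{d}\cdot\frac{b^2}{4cH}=\frac12 .
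\]
By Lemma~\ref{lem:assouad}, for some $\theta$ we have $\frac1d\sum_je_j\ge1/8$ with probability at least $1/7$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:barrier} (Lower Bound without the Tilt)}

We make the systematic errors of a wrong value function look like the noise of a correct one.

\begin{proof}
Subtract $1/2$ from all rewards and $H/2$ from all values, which leaves TD errors unchanged.
Put $h=H/12$.

\emph{The MDPs.}
They are indexed by $\sigma\in\{\pm1\}$.
Both have an initial state $x_0$ and absorbing states $z,z'$, all with reward $0$.
For each $s\in\{\pm1\}$, they also have a region $\{e_s,l_s^+,l_s^-,o_s^+,o_s^-\}$.
At $x_0$, the safe action leads to $z$ and the risky action leads to $e_\sigma$.
At all other states the two actions are identical.
In region $s$:
\begin{itemize}
\item the states $e_s$ and $l_s^\pm$ pay $s\eps/H$;
\item from $e_s$, the next state is $l_s^\pm$ with probability $(1\pm p_s)/2$, where $p_s=-2s\eps/(\gamma h)$;
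\item from $l_s^\pm$, the next state is $l_s^\mp$ if $s=\sigma$, and is uniform on $\{l_s^\mp,o_s^\pm\}$ if $s\ne\sigma$;
\item the states $o_s^\pm$ are absorbing and pay $v_\sigma(o_s^\pm)/H$.
\end{itemize}
Here $v_\sigma$ equals $0$ at $z$ and $z'$, equals $\sigma\eps$ on region $\sigma$, and equals $s\eps+g$ on region $s=-\sigma$, where
\[
g(e_s)=-2s\eps,\qquad g(l_s^\pm)=\pm h,\qquad g(o_s^\pm)=\pm(2+\gamma)h/\gamma .
\]
We have $|p_s|\le48\eps/H\le1/2$ and $|v_\sigma|\le\eps+5h\le H/2$, so probabilities and rewards are in range.

On a move from $x\in\{e_s,l_s^\pm\}$ to $y$, the TD error of $v_s$ is $0$ and that of $v_{-s}$ is $\gamma g(y)-g(x)$.
The latter has mean zero at $e_s$.
It equals $\mp(1+\gamma)h$ on $l_s^\pm\to l_s^\mp$ and $\pm(1+\gamma)h$ on $l_s^\pm\to o_s^\pm$.
Hence, outside $x_0$, $v_\sigma$ solves the Bellman equation of MDP $\sigma$.
Since $x_0$ is never revisited, all policies in MDP $\sigma$ share one Q-function $q_\sigma$.
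At $x_0$ it equals $0$ for the safe action and $\gamma\sigma\eps$ for the risky one.
The wrong action thus costs $\gamma\eps\ge\eps/2$.

\emph{The data and the classes.}
Let $\Pi$ consist of the safe and the risky policy, both taking the first action outside $x_0$.
Let $\cF=\{(q_\sigma,\pi q_\sigma):\sigma=\pm1,\ \pi\in\Pi\}$.
Let $\mu_0$ be the occupancy of the safe policy, and $\mu_s$ that of the risky policy in MDP $s$.
Let $\rho$ be $(\mu_0+\mu_1+\mu_{-1})/C$ plus mass $1-3/C$ at $z'$, and let $\cW=\{\mu_0/\rho,\mu_1/\rho,\mu_{-1}/\rho\}$.
The stated realizability and coverage properties follow.

\emph{The information.}
In addition to the view, reveal $(x,a)$ with $l_s^+$ and $l_s^-$ merged into one symbol.
The law of this symbol does not depend on $\sigma$.
At $x_0$ all TD errors vanish in both MDPs, because $v_s(e_1)=v_s(e_{-1})=s\eps$.
At $z$, $z'$ and $e_s$, the two MDPs agree.
The states $o_s^\pm$ have no mass under $\rho$.

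At $l_s^\pm$, the view is determined by $s$ and the sign of the TD error of $v_{-s}$.
If $\sigma\ne s$, this sign is uniform.
If $\sigma=s$, it is determined by the state, and
\[
\mu_s(l_s^+)+\mu_s(l_s^-)=\gamma^2,\qquad \mu_s(l_s^+)-\mu_s(l_s^-)=\gamma^2p_s\frac{1-\gamma}{1+\gamma}.
\]
Its mean then has absolute value $\beta=|p_s|(1-\gamma)/(1+\gamma)\le\min\{32\eps/H^2,1/2\}$.
The two regions contribute the two directions of the KL divergence between a biased and a uniform sign.
By \eqref{eq:logit}, the divergence between the two laws of the $n$ views is at most
\[
n\cdot\frac{\gamma^2}C\cdot\frac\beta2\log\frac{1+\beta}{1-\beta}\le\frac{1536\,n\eps^2}{CH^4}\le\frac12 .
\]
By Lemma~\ref{lem:assouad} with $d=1$, in one of the MDPs, $\hpi$ puts mass at least $1/8$ on the wrong action with probability at least $1/7$.
\end{proof}

\section{Illustration}

We work out the bounds in four cases. These are calculations; we report no experiments.

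\paragraph{Moment conditions.}
Suppose that $(\E_{\mu^\pi}[w_\pi^p])^{1/p}\le M$.
The inequalities $(s-1)_+\le s^p$ for $p\ge1$ and $\min\{s,1/b\}\le s^pb^{p-1}$ for $p<1$ give the following table.
\begin{center}
\begin{tabular}{lll}
\toprule
Coverage & Bound on $C_\eps(\pi)$ & Sufficient $n/\iota$\\
\midrule
$p=\infty$ & $M$ & $MH^3/\eps^2$\\
$1\le p<\infty$ & $MH^{1/p}$ & $MH^{3+1/p}/\eps^2$\\
$0<p<1$ & $Mb\,(H/b)^{1/p}$ & $MH^{2+2/p}/\eps^{1+1/p}$\\
\bottomrule
\end{tabular}
\end{center}
For $M\ge2$, each row is tight up to constants depending on $p$.
To see this, apply Theorem~\ref{thm:lower} to the law that equals $M\alpha^{-1/p}$ with probability $\alpha$ and $M$ otherwise.
Take $\alpha=1/H$ if $p\ge1$, and $\alpha=2b/H$ if $p<1$.

\paragraph{Generative models.}
Given a finite set $\mathcal D$ of candidate occupancy measures, sample from $\rho\propto\max_{\mu\in\mathcal D}\mu$ and let $\cW=\{\mu/\rho:\mu\in\mathcal D\}$.
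Every $\pi$ with $\mu^\pi\in\mathcal D$ then has $C_\eps(\pi)\le\sum_{x,a}\max_{\mu\in\mathcal D}\mu(x,a)$.

\paragraph{Tabular MDPs.}
Let $\Pi$ be the deterministic policies.
For each $\pi\in\Pi$ and each $v$ with values in $(b\mathbb Z\cap[0,H])\cup\{H\}$, put into $\cF$ the pair with $q(x,\pi(x))=v(x)$ and $q=H$ elsewhere.
Rounding $v^\pi$ upward shows that $\cF$ evaluates $\pi$.
Let $\cW$ consist of the functions supported on the graph of some $\pi\in\Pi$ with values $k^2\eta b$, for integers $0\le k\le\sqrt{2n/b}$.
Then the second condition in \eqref{eq:covered} holds for all $\pi\in\Pi$, and Theorem~\ref{thm:class} needs $\widetilde O(X\,C_\eps(\pi)H^3/\eps^2)$ samples.
This contains the unclipped rate of \citet{li2024}.

\paragraph{Linear Q-functions.}
Suppose that every $q^\pi$ lies in a known $d$-dimensional space $V$, and use the quadratic $\phi$ of Remark~\ref{rem:quad}.
If all $q_k$ lie in $V$, each iterate of \tmd{} is the softmax of a function bounded by $Kb$ in the span of $V$ and its pairwise products.
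Take a $(b/4)$-net of the $[0,H]$-valued members $q$ of $V$, and a $(b/(8H))$-net of those functions, with softmax policies $\pi'$.
The pairs $(q,\pi'q)$ approximate $(q^{\pi_k},v^{\pi_k})$ within $b/2$ for every possible iterate.
Theorem~\ref{thm:md} therefore applies with $\log|\cF|=\widetilde O(d^2)$.

\section{Conclusion}

With realizable value functions and one realizable density ratio, offline RL has sample complexity of order $C_\eps H^3\log(|\cF||\cW|)/\eps^2$.
The horizon dependence is the tabular one, and the coverage coefficient is sharp for each law of the ratio.
A KL step on the weights attains this rate, while untilted methods cannot.

Several limitations remain.
The minimization over $\hF$ is not known to be efficient for general classes.
The transitions must be independent, and the guarantee is for a given initial distribution.
The values of all candidate policies must be approximated, unless their ratios are available as in Corollary~\ref{cor:greedy}.
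Finally, our general bound does not recover the clipped tabular coefficient of \citet{li2024}.

\begin{thebibliography}{99}\small
\bibitem[arXiv:2612.22753(2026)]{horizon2026} Closing the horizon gaps in sample-efficient offline reinforcement learning with function approximation. arXiv:2612.22753, 2026.
\bibitem[Azar et~al.(2013)]{azar2013} M.~G. Azar, R.~Munos, and H.~J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. \emph{Machine Learning}, 91, 2013.
\bibitem[Bas-Serrano et~al.(2021)]{bas2021} J.~Bas-Serrano, S.~Curi, A.~Krause, and G.~Neu. Logistic Q-learning. \emph{AISTATS}, 2021.
\bibitem[Cesa-Bianchi et~al.(2007)]{cesa2007} N.~Cesa-Bianchi, Y.~Mansour, and G.~Stoltz. Improved second-order bounds for prediction with expert advice. \emph{Machine Learning}, 66, 2007.
\bibitem[Chen et~al.(2026)]{chen2026} Z.~Chen, C.~Lu, and Z.~Zhang. Optimal model-free sample complexity for time-homogeneous MDPs. arXiv:2612.20059, 2026.
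\bibitem[Dai et~al.(2020)]{dai2020} B.~Dai, O.~Nachum, Y.~Chow, L.~Li, C.~Szepesv\'ari, and D.~Schuurmans. CoinDICE: Off-policy confidence interval estimation. \emph{NeurIPS}, 2020.
\bibitem[Di et~al.(2024)]{di2024} Q.~Di, H.~Zhao, J.~He, and Q.~Gu. Pessimistic nonlinear least-squares value iteration for offline reinforcement learning. \emph{ICLR}, 2024.
\bibitem[Donsker and Varadhan(1975)]{donsker1975} M.~D. Donsker and S.~R.~S. Varadhan. Asymptotic evaluation of certain Markov process expectations for large time, I. \emph{Comm. Pure Appl. Math.}, 28, 1975.
\bibitem[Geist et~al.(2019)]{geist2019} M.~Geist, B.~Scherrer, and O.~Pietquin. A theory of regularized Markov decision processes. \emph{ICML}, 2019.
\bibitem[Jiang and Huang(2020)]{jiang2020} N.~Jiang and J.~Huang. Minimax value interval for off-policy evaluation and policy optimization. \emph{NeurIPS}, 2020.
\bibitem[Kallus and Uehara(2022)]{kallus2022} N.~Kallus and M.~Uehara. Efficiently breaking the curse of horizon in off-policy evaluation with double reinforcement learning. \emph{Operations Research}, 70, 2022.
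\bibitem[Kitamura et~al.(2023)]{kitamura2023} T.~Kitamura et~al. Regularization and variance-weighted regression achieves minimax optimality in linear MDPs: Theory and practice. \emph{ICML}, 2023.
\bibitem[Kozuno et~al.(2022)]{kozuno2022} T.~Kozuno et~al. KL-entropy-regularized RL with a generative model is minimax optimal. arXiv:2205.14211, 2022.
\bibitem[Li et~al.(2020)]{li2020} G.~Li, Y.~Wei, Y.~Chi, Y.~Gu, and Y.~Chen. Breaking the sample size barrier in model-based reinforcement learning with a generative model. \emph{NeurIPS}, 2020.
\bibitem[Li et~al.(2024)]{li2024} G.~Li, L.~Shi, Y.~Chen, Y.~Chi, and Y.~Wei. Settling the sample complexity of model-based offline reinforcement learning. \emph{Annals of Statistics}, 52, 2024.
\bibitem[Liu et~al.(2018)]{liu2018} Q.~Liu, L.~Li, Z.~Tang, and D.~Zhou. Breaking the curse of horizon: Infinite-horizon off-policy estimation. \emph{NeurIPS}, 2018.
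\bibitem[Ozdaglar et~al.(2023)]{ozdaglar2023} A.~Ozdaglar, S.~Pattathil, J.~Zhang, and K.~Zhang. Revisiting the linear-programming framework for offline RL with general function approximation. \emph{ICML}, 2023.
\bibitem[Peters et~al.(2010)]{peters2010} J.~Peters, K.~M\"ulling, and Y.~Alt\"un. Relative entropy policy search. \emph{AAAI}, 2010.
\bibitem[Rashidinejad et~al.(2021)]{rashidinejad2021} P.~Rashidinejad, B.~Zhu, C.~Ma, J.~Jiao, and S.~Russell. Bridging offline reinforcement learning and imitation learning: A tale of pessimism. \emph{NeurIPS}, 2021.
\bibitem[Uehara et~al.(2020)]{uehara2020} M.~Uehara, J.~Huang, and N.~Jiang. Minimax weight and Q-function learning for off-policy evaluation. \emph{ICML}, 2020.
\bibitem[Vieillard et~al.(2020)]{vieillard2020} N.~Vieillard, T.~Kozuno, B.~Scherrer, O.~Pietquin, R.~Munos, and M.~Geist. Leverage the average: An analysis of KL regularization in reinforcement learning. \emph{NeurIPS}, 2020.
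\bibitem[Wang et~al.(2017)]{wang2017} Y.-X. Wang, A.~Agarwal, and M.~Dud\'ik. Optimal and adaptive off-policy evaluation in contextual bandits. \emph{ICML}, 2017.
\bibitem[Wang et~al.(2025)]{wang2025} Z.~Wang, D.~Zhou, J.~C.~S. Lui, and W.~Sun. Model-based RL as a minimalist approach to horizon-free and second-order bounds. \emph{ICLR}, 2025.
\bibitem[Waudby-Smith and Ramdas(2024)]{waudby2024} I.~Waudby-Smith and A.~Ramdas. Estimating means of bounded random variables by betting. \emph{J. R. Stat. Soc. B}, 86, 2024.
\bibitem[Xie and Jiang(2020)]{xie2020} T.~Xie and N.~Jiang. Q* approximation schemes for batch reinforcement learning: A theoretical comparison. \emph{UAI}, 2020.
\bibitem[Xie et~al.(2021)]{xie2021} T.~Xie, C.-A. Cheng, N.~Jiang, P.~Mineiro, and A.~Agarwal. Bellman-consistent pessimism for offline reinforcement learning. \emph{NeurIPS}, 2021.
\bibitem[Zanette and Wainwright(2022)]{zanette2022} A.~Zanette and M.~J. Wainwright. Bellman residual orthogonalization for offline reinforcement learning. \emph{NeurIPS}, 2022.
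\bibitem[Zhan et~al.(2022)]{zhan2022} W.~Zhan, B.~Huang, A.~Huang, N.~Jiang, and J.~D. Lee. Offline reinforcement learning with realizability and single-policy concentrability. \emph{COLT}, 2022.
\bibitem[Zhu et~al.(2023)]{zhu2023} H.~Zhu, P.~Rashidinejad, and J.~Jiao. Importance weighted actor-critic for optimal conservative offline reinforcement learning. \emph{NeurIPS}, 2023.
\end{thebibliography}

\appendix

\section{Notations}\label{app:notation}

\begin{center}
\begin{tabular}{l|l}
\toprule
Notation & Meaning\\
\midrule
$\nu$, $\rho$, $\mu^\pi$ & initial distribution, data distribution, occupancy measure\\
$w_\pi$, $C_\eps(\pi)$ & density ratio $\mu^\pi/\rho$, coverage coefficient \eqref{eq:C}\\
$b$, $\eta$ & slack $\eps/H$, step size $\eps/H^2$\\
$\iota$, $\tau$ & test threshold $\log(2|\cF||\cW|/\delta)$, affordable coverage $n\eps^2/(H^3\iota)$\\
$\bw$, $t_f$ & truncated weight $\min\{w,\tau/b\}$, tilted TD error\\
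$\hF$, $L(\pi)$ & pairs that pass \eqref{eq:filter}, pessimistic value\\
\bottomrule
\end{tabular}
\end{center}

\section{Auxiliary Lemmas}

\begin{lemma}\label{lem:link}
Let $\phi(s)$ be $\eta^{-1}\log(1+\eta s)$ or $s-\eta s^2/2$.
For numbers $q,v\in[0,H]$ and $R\in[0,1]$, put $u=R+\gamma v-b$ and $t=\eta\phi'(q)(u-q)$. Then
\begin{itemize}
\item[(a)] $|t|\le b$;
\item[(b)] $\eta(\phi(u)-\phi(q))\le t-t^2/3$;
\item[(c)] $\phi(u)\ge R+\gamma\phi(v)-\frac52b$;
\item[(d)] on $[0,H]$, $\phi$ is increasing, concave and $1$-Lipschitz with $\phi(0)=0$, and $e^{\eta\phi}$ is concave.
\end{itemize}
\end{lemma}

\begin{proof}
Recall that $\eta\le\eta H=b\le1/8$, and note that $u\in[-b,H-b]$.

(a) Both choices satisfy $0<\phi'(q)\le1/(1+\eta q)$.
Hence $t\le\eta H=b$ and
\[
-t\le\frac{\eta q+\eta b}{1+\eta q}\le\frac{b+b^2}{1+b}=b .
\]

(b) For the logarithm, the left side is $\log(1+t)\le t-t^2/2+t^3/3\le t-t^2/3$.
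For the quadratic, it is $t-\eta^2(u-q)^2/2\le t-t^2/2$.

(d) The claims about $\phi$ follow from its derivative.
The function $e^{\eta\phi}$ is affine for the logarithm.
For the quadratic, $(e^{s-s^2/2})''=(s^2-2s)e^{s-s^2/2}\le0$ on $[0,2]$.

(c) We have $\phi'\le1/(1-b^2)\le3/2$ on $[-b,H]$ and $\phi'\ge1-b$ on $[0,H]$.
Also $\phi(\gamma v)\ge\gamma\phi(v)$ by (d). Thus
\[
\phi(u)\ge\phi(R+\gamma v)-\tfrac32b\ge\phi(\gamma v)+(1-b)R-\tfrac32b\ge\gamma\phi(v)+R-\tfrac52b .\qedhere
\]
\end{proof}

We also use the following inequality. It holds at both endpoints, and its left side is convex.
\begin{equation}\label{eq:logit}
\log\frac{1+z}{1-z}\le3z\qquad\text{for }z\in[0,1/2].
\end{equation}

\section{Tools from Probability Theory}

Both lemmas are standard. The second is a form of Assouad's lemma.

\begin{lemma}\label{lem:product}
Let $Z_1,\dots,Z_n$ be independent copies of $Z\in[-1/8,1/8]$, and let $S=\sum_i\log(1+Z_i)$.
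If $\E[Z]\le0$, then $\Prob(S>\iota)\le e^{-\iota}$.
In all cases, $\Prob\big(S<n\,\E[Z-\frac87Z^2]-\iota\big)\le e^{-\iota}$.
\end{lemma}

\begin{proof}
We have $\E[e^S]=(1+\E[Z])^n$.
Moreover,
\[
\frac1{1+Z}=1-Z+\frac{Z^2}{1+Z}\le1-Z+\frac87Z^2,
\]
so $\E[e^{-S}]\le\exp(-n\,\E[Z-\frac87Z^2])$.
Apply Markov's inequality to $e^S$ and to $e^{-S}$.
\end{proof}

\begin{lemma}\label{lem:assouad}
Let $(\Prob_\theta)_{\theta\in\{\pm1\}^d}$ satisfy $\KL(\Prob_\theta\|\Prob_{\theta'})\le1/2$ whenever $\theta$ and $\theta'$ differ in one coordinate.
For an estimator $\widehat p\in[0,1]^d$, let $e_j=|\widehat p_j-\mathbf 1\{\theta_j=1\}|$ and $e=\frac1d\sum_je_j$.
Then $\Prob_\theta(e\ge1/8)\ge1/7$ for some $\theta$.
\end{lemma}

\begin{proof}
By Pinsker's inequality, two laws that differ only in coordinate $j$ are within $1/2$ in total variation.
The two corresponding values of $e_j$ add up to $1$, so their expectations add up to at least $1/2$.
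Averaging over $\theta$ and $j$ gives $\E_\theta[e]\ge1/4$ for some $\theta$.
Finally, $\E_\theta[e]\le\frac18+\frac78\Prob_\theta(e\ge1/8)$.
\end{proof}

\section{Proof of Lemmas for Theorem~\ref{thm:class}}

\subsection{Proof of Lemma~\ref{lem:prop} (Error Propagation Analysis)}\label{app:prop}

Write $\mu=\mu^\pi$.
By Lemma~\ref{lem:link}(b) and (c), every transition satisfies
\[
\frac1\eta\Big(t-\frac{t^2}3\Big)\ge R+\gamma\phi(v(y))-\phi(q(x,a))-\frac52b .
\]
Take $\E_\mu$ and apply \eqref{eq:flow} with $g=\phi(v)$:
\[
\frac1\eta\,\E_\mu\Big[t-\frac{t^2}3\Big]\ge\frac{J(\pi)-\nu\phi(v)}H-\E_\mu\big[\phi(q(x,a))-\phi(v(x))\big]-\frac52b .
\]
Lemma~\ref{lem:link}(d) gives $\phi(v)\le v$.
Multiplying by $H$ and rearranging proves the claim.\qed

\subsection{Proof of Lemma~\ref{lem:change} (Change of Measure)}\label{app:change}

Write $\mu=\mu^\pi$ and $\psi=\psi(w_\pi)$.

\paragraph{Truncation.}
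The measure $\mu-\bw_\pi\rho$ is nonnegative and has mass $\E_\mu[(1-\tau/(bw_\pi))_+]$.
This includes the pairs with $w_\pi=\infty$.
Since $t-t^2/3\le b$,
\[
\E_\mu\Big[t-\frac{t^2}3\Big]\le\E_\rho\Big[\bw_\pi\Big(t-\frac{t^2}3\Big)\Big]+\E_\mu\Big[\Big(b-\frac\tau{w_\pi}\Big)_+\Big].
\]
Let $s=w_\pi/\tau$.
We have $b-1/s\le b$.
We also have $b-1/s\le b^2(s-1)$, because $b^2s+1/s\ge2b\ge b+b^2$.
Thus $(b-1/s)_+\le b^2\psi$, and the last term is at most $b^2\E_\mu[\psi]$.

\paragraph{Large weights.}
Since $\frac17+\frac4{21}=\frac13$,
\[
\bw_\pi\Big(t-\frac{t^2}3\Big)=G(\bw_\pi,t)+\frac17\bw_\pi t^2\Big(\frac{\bw_\pi}\tau-1\Big)-\frac4{21}\bw_\pi t^2 .
\]
We have $\bw_\pi/\tau-1\le\psi$, $t^2\le b^2$ and $\bw_\pi\rho\le\mu$.
So the middle term has $\rho$-expectation at most $\frac17b^2\E_\mu[\psi]$.

\paragraph{Error of the weight.}
For $u\in[0,\tau/b]$ we have $|ut|\le\tau$, hence $|\partial_uG(u,t)|\le\frac97|t|$.
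Let $D=\sqrt{\bw}-\sqrt{\bw_\pi}$, so that $\bw-\bw_\pi=2\sqrt{\bw_\pi}D+D^2$.
By the inequality of arithmetic and geometric means and $|t|\le1/8$,
\[
G(\bw_\pi,t)-G(\bw,t)\le\frac{18}7|t|\sqrt{\bw_\pi}\,|D|+\frac97|t|D^2
\le\frac4{21}\bw_\pi t^2+\Big(\frac{243}{28}+\frac9{56}\Big)D^2 .
\]
The last constant is less than $9$.
Adding the three steps, the terms $\frac4{21}\bw_\pi t^2$ cancel and the claim follows.\qed

\subsection{Proof of Lemma~\ref{lem:events} (Guarantees of the Filter)}\label{app:events}

Fix $f\in\cF$ and $w\in\cW$, and let $Z=\bw\,t_f/(8\tau)$.
Lemma~\ref{lem:link}(a) gives $|Z|\le1/8$, and the sum in \eqref{eq:filter} is the variable $S$ of Lemma~\ref{lem:product}.

If $f$ is valid, then
\[
\E[t_f\mid x,a]=\eta\,\phi'(q(x,a))\,(r+\gamma Pv-b-q)(x,a)\le0 .
\]
So $\E_\rho[Z]\le0$, and $S\le\iota$ except with probability $e^{-\iota}$.

For any $f$, we have $Z-\frac87Z^2=G(\bw,t_f)/(8\tau)$.
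Hence, except with probability $e^{-\iota}$,
\[
\E_\rho[G(\bw,t_f)]\le\frac{8\tau}n(S+\iota).
\]
If $f\in\hF$, the right side is at most $16\tau\iota/n=16\eta b$.

A union bound over both statements and all $(f,w)$ bounds the failure probability by $2|\cF||\cW|e^{-\iota}=\delta$.\qed

\end{document}
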